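\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Universality for the L2N2 Dimensionality Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L2N2 estimator of Ong, Bobrowski, Reinert and Skraba recovers the dimension of a manifold by averaging the log-log of a ratio of nearest-neighbor distances. Their main theorem states that the limit of this average does not depend on the sampling density. Its proof rests on the Penrose--Yukich limit theory for point processes on manifolds. We give a short direct proof that uses no point process theory, and whose deepest tool is the Lebesgue differentiation theorem. Deleting one neighbor shows that the ratio has a bounded density, and deleting $k-1$ neighbors gives a law of large numbers. The proof covers every bounded, compactly supported density on a $C^1$ manifold, with no lower bound on the density. Compactness is implicit in the original proof, and we show by example that it cannot be omitted.
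\end{abstract}

\section{Introduction}

The \emph{intrinsic dimensionality} of a point cloud is the dimension $d$ of the manifold from which it was sampled. A small ball of radius $r$ carries mass roughly proportional to $r^d$, with a factor that depends on the unknown density. Taking the ratio of two nearest-neighbor distances cancels this factor and retains $d$.

Ong, Bobrowski, Reinert and Skraba \cite{OBRS} built their estimator L2N2 on such ratios, and proved that it is \emph{universal}: the underlying statistic tends to $\log d$ plus a known constant, whatever the density. This paper gives a simpler proof of that theorem.

\subsection{Related Work}

Nearest-neighbor ratios also underlie the estimator of Levina and Bickel \cite{LB} and the TwoNN method \cite{Facco}, both derived from a local Poisson model. Penrose and Yukich \cite{PY13} made this model rigorous on $C^1$ manifolds, extending their Euclidean laws of large numbers \cite{PY03}.

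The proof in \cite{OBRS} is the only earlier one we know for L2N2. It bounds a third moment through two tail estimates, using the volume bounds of \cite[Lemma 4.3]{PY13}. It then obtains convergence from the general limit theorem \cite[Theorem 3.1]{PY13}, removes a truncation by a Chernoff bound, and evaluates the limit on a Poisson process.

Several of our ingredients are known. The conditional independence of the points inside a nearest-neighbor ball is classical, and appears in \cite{LB} and in the moment bound of \cite{OBRS}. Reducing a weak law to a calculation at two sample points is standard \cite{PY03}. So is bounding a sum of powers of nearest-neighbor distances by packing; see \cite{LLC} for bounds of this type. Our volume estimates are variants of those in \cite[Section 4]{PY13}. We prove each of these facts in the form we need.

\subsection{Context and Contributions}

Two things stand between the theorem and the ordinary law of large numbers: the summands are unbounded, and they are dependent. We handle both by deleting neighbors, so that the radius of the nearest-neighbor ball becomes a function of the points that remain. This leads to the following results.
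\begin{itemize}
\item A leave-one-out argument bounds the density of the distance ratio uniformly in the sample size. The log-log function can then be replaced by a step function, so no tail estimates are needed.
\item For step functions, a single conditioning gives both the limit and the decay of correlations. This replaces the limit theorem of \cite{PY13} and the Poisson calculation.
\item The lower bound on the density assumed in \cite{OBRS} is unnecessary, whereas some global condition such as compactness is necessary.
\end{itemize}

Section \ref{sec:stat} recalls the statistic, Section \ref{sec:theory} contains the entire proof, and Section \ref{sec:disc} comments on its scope. The appendices give the closed form of the constant and a non-compact counterexample. The proof uses neither.

\section{The NN-Ratio Statistic}\label{sec:stat}

Fix integers $k>j\ge1$. For a finite set $\cX\subset\R^D$ and $x\in\cX$, let $R_m(x,\cX)$ be the $m$-th smallest of the Euclidean distances from $x$ to the other points of $\cX$. As in \cite{OBRS}, put
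\[
L_{k,j}(x,\cX):=-\log\log\frac{R_k(x,\cX)}{R_j(x,\cX)},
\qquad
\bar L_{k,j}(\cX):=\frac1{|\cX|}\sum_{x\in\cX}L_{k,j}(x,\cX),
\]
where $L_{k,j}=+\infty$ if $R_k=R_j$. Let $U\sim\mathrm{Beta}(j,k-j)$ be the $j$-th smallest of $k-1$ independent uniform variables on $[0,1]$, and set
\begin{equation}\label{eqn:C}
C_{k,j}:=-\E\{\log\log(1/U)\}.
\end{equation}
The theorem below says that $\exp(\bar L_{k,j}-C_{k,j})$ is a consistent estimator of $d$.

\begin{remark}
Equation \eqref{eqn:C} is how $C_{k,j}$ is defined in \cite{OBRS}. The closed form printed there is missing a factor $k-j$ from the normalization of the Beta density; see Appendix \ref{app:const}. The value $C_{2,1}=\gamma$ (Euler's constant) is unaffected.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Let $\cM\subset\R^D$ be an embedded $C^1$ manifold of dimension $d\ge1$, possibly with boundary, with volume measure $\vol$. Let $\mu$ be a probability measure on $\cM$ with density $f$ and support $S\subset\cM$. Take $X_1,X_2,\ldots$ independent with law $\mu$, and write $\cX_n=\{X_1,\ldots,X_n\}$.

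\begin{thm}\label{thm:main}
If $f$ is bounded and $S$ is compact, then as $n\to\infty$,
\[
\bar L_{k,j}(\cX_n)\xrightarrow{P}\log d+C_{k,j}.
\]
\end{thm}

\begin{remark}
The hypotheses compare with those of \cite{OBRS} as follows.

\noindent(1) There $f$ is also bounded away from zero. Here it may vanish, and $S$ need not be regular in any way.

\noindent(2) The statement in \cite{OBRS} does not mention compactness, but the uniform volume bounds that its proof takes from \cite{PY13} concern compactly supported densities. With no global condition the statement is false, even for the uniform density on a smooth connected surface (Appendix \ref{app:horn}). Our proof also applies to any non-compact manifold on which those uniform bounds do hold (Section \ref{sec:disc}).
\end{remark}

We write $B_r(x)$ for the closed Euclidean ball and $|E|$ for the Lebesgue measure of $E\subset\R$. Suppressing the dependence on $n$, set
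\[
r_i:=R_k(X_i,\cX_n),\qquad
T_i:=\frac{R_j(X_i,\cX_n)}{r_i},\qquad
T:=U^{1/d},\qquad
g(t):=-\log\log\frac1t .
\]
Then $\bar L_{k,j}(\cX_n)=\frac1n\sum_i g(T_i)$, while $\E\{g(T)\}=\log d+C_{k,j}$ by \eqref{eqn:C}. We compare these two quantities in three steps.

\vspace{5pt}
\noindent{\bf Step 1:} Collect the basic facts about small balls.

\begin{lem}\label{lem:balls}
There are constants $\delta,c,C>0$ and a set $\cM_0\subset\cM$ of finite volume such that:
\begin{itemize}
\item[(a)] $\mu\{y:|y-x|/r\in E\}\le Cr^d|E|$ for $x\in S$, $0<r\le\delta$ and Borel $E\subset[0,1]$;
\item[(b)] $\vol(\cM_0\cap B_r(x))\ge cr^d$ for $x\in S$ and $0<r\le\delta$;
\item[(c)] for $\mu$-almost every $x$, the ratio $\mu(B_r(x))/r^d$ has a finite positive limit as $r\to0$;
\item[(d)] $\max_{i\le n}r_i\to0$ almost surely.
\end{itemize}
\end{lem}

By (a), points are $\mu$-null, as are spheres of radius at most $\delta$ centered in $S$. So almost surely the sample points are distinct, and there are no ties among those distances from $X_1$ that are at most $\delta$.

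\vspace{5pt}
\noindent{\bf Step 2:} Delete one neighbor to bound the density of the ratio.

\begin{lem}\label{lem:density}
There is a constant $K$ such that $\PP(T_1\in E,\ r_1\le\delta)\le K|E|$ for all $n>k$ and all Borel $E\subset[0,1]$.
\end{lem}

\noindent{\bf Step 3:} Delete $k-1$ neighbors to find the limiting distribution of the ratios.

\begin{lem}\label{lem:cdf}
For each $t\in(0,1)$, we have $\frac1n\sum_{i=1}^n\ind\{T_i\le t\}\xrightarrow{P}\PP(T\le t)$.
\end{lem}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The density of $T$ on $[0,1]$ is a polynomial, so we may enlarge $K$ to bound it too. Fix $\epsilon>0$ and $0<\eta\le\epsilon/K$. Since $\int_0^1|g|=\int_0^\infty|\log s|e^{-s}ds<\infty$, there is a finite linear combination $h$ of indicators $\ind_{[0,t]}$, $0<t<1$, with $\int_0^1|g-h|\le\eta$. Then $|\E\{g(T)\}-\E\{h(T)\}|\le\epsilon$. By Lemma \ref{lem:density} and symmetry,
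\[
\E\big\{|g(T_i)-h(T_i)|;\ r_i\le\delta\big\}\le K\eta\qquad\text{for every } i .
\]
Markov's inequality now gives
\[
\PP\big(|\bar L_{k,j}(\cX_n)-\E\{g(T)\}|>3\epsilon\big)
\le \PP\big(\max_i r_i>\delta\big)+\frac{K\eta}{\epsilon}
+\PP\Big(\Big|\frac1n\sum_i h(T_i)-\E\{h(T)\}\Big|>\epsilon\Big).
\]
As $n\to\infty$, the first term vanishes by Lemma \ref{lem:balls}(d), and the last by Lemma \ref{lem:cdf}. Finally, let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balls}]
Every point of $\cM$ has a relatively open neighborhood $\varphi(V)$, where $\varphi$ is a $C^1$ parametrization, $V\subset\R^d$ is a ball or half-ball, and $\|D\varphi-A\|\le\frac14$ on $V$ for some linear isometry $A:\R^d\to\R^D$. Indeed, take any chart, make its differential at the point an isometry by a linear change of variables, and shrink the domain. Since $V$ is convex, $\varphi$ changes distances by factors in $[\frac34,\frac54]$. Its Jacobian lies in $[(\frac34)^d,(\frac54)^d]$, so $\mu$ pulls back to a bounded density $p$ on $V$.

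Cover $S$ by finitely many such neighborhoods, and let $\cM_0$ be their union. By compactness there is $\delta>0$, smaller than every $\operatorname{diam}V$, such that for each $x\in S$ the set $\cM\cap B_\delta(x)$ lies in one of them. For (a) and (b) we work in that chart, with $x=\varphi(a)$.

(a) For a unit vector $\theta$ and $s>0$ with $a+s\theta\in V$, put
\[
\ell(s)=|\varphi(a+s\theta)-x|,\qquad
v=\frac{\varphi(a+s\theta)-x}{s},\qquad
w=D\varphi(a+s\theta)\theta .
\]
Both $v$ and $w$ are within $\frac14$ of the unit vector $A\theta$. Hence
\[
\ell'(s)=\langle v,w\rangle/|v|\ge|v|-|v-w|\ge\tfrac14 .
\]
So on each ray from $a$, the set $\{s:\ell(s)\in rE\}$ has length at most $4r|E|$. It lies in $[0,2r]$ because $\ell(s)\ge\frac34s$. Integrating the bounded density $p$ in polar coordinates gives (a).

(b) Shrink $V$ about $a$ by the factor $r/(2\operatorname{diam}V)$. The resulting subset of $V$ has measure proportional to $r^d$, and $\varphi$ maps it into $\cM_0\cap B_r(x)$.

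(c) In each chart, $\mu$-almost every $x$ equals $\varphi(a)$ for an interior point $a$ of $V$ that is a Lebesgue point of $p$ with $p(a)>0$. For such $x$ and small $r$,
\[
\frac{\mu(B_r(x))}{r^d}
=\int_{|u|\le2}p(a+ru)\,\ind\{|\varphi(a+ru)-x|\le r\}\,du .
\]
As $r\to0$, the first factor tends to $p(a)$ in $L^1$, and the second tends almost everywhere to the indicator of the ellipsoid $\{|D\varphi(a)u|\le1\}$. The limit is $p(a)$ times the volume of this ellipsoid.

(d) Given $\epsilon>0$, cover $S$ by finitely many balls of radius $\epsilon$ centered in $S$. Each has positive mass, so almost surely each eventually contains $k+1$ sample points. From then on, $\max_i r_i\le2\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:density}]
For $i<n$ let $\rho_i:=R_{k-1}(X_i,\cX_{n-1})$. One of $X_2,\ldots,X_n$ lies at distance $R_j(X_1,\cX_n)$ from $X_1$. If $X_n$ does, then deleting it turns the $k$-th smallest distance into the $(k-1)$-th, so that $r_1=\rho_1$ and $T_1=|X_n-X_1|/\rho_1$. By symmetry, and then by Lemma \ref{lem:balls}(a) applied to $X_n$ given $\cX_{n-1}$,
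\begin{align*}
\PP(T_1\in E,\ r_1\le\delta)
&\le(n-1)\,\PP\big(|X_n-X_1|/\rho_1\in E,\ \rho_1\le\delta\big)\\
&\le C|E|\,(n-1)\,\E\big\{\rho_1^d\,\ind\{\rho_1\le\delta\}\big\}
=C|E|\ \E\Big\{\sum_{i<n}\rho_i^d\,\ind\{\rho_i\le\delta\}\Big\}.
\end{align*}
No point lies in $k$ of the balls $B_{\rho_i/3}(X_i)$. Otherwise the center $X_i$ of the largest of these $k$ balls would have $k-1$ other points of $\cX_{n-1}$ within distance $2\rho_i/3$, contrary to the definition of $\rho_i$. Lemma \ref{lem:balls}(b) therefore gives
\[
\sum_{i<n}c\,(\rho_i/3)^d\,\ind\{\rho_i\le\delta\}\le k\vol(\cM_0),
\]
and we may take $K=3^dkC\vol(\cM_0)/c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cdf}]
Let $H(q):=\PP(\mathrm{Binomial}(k-1,q)\ge j)=\PP(U\le q)$, so that $\PP(T\le t)=H(t^d)$. Put $\xi_i:=\ind\{T_i\le t\}-H(t^d)$. Since $|\xi_i|\le1$, symmetry gives
\[
\E\Big\{\Big(\frac1n\sum_i\xi_i\Big)^2\Big\}\le\frac1n+|\E\{\xi_1\xi_2\}|,
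\]
so it suffices to show that $\E\{\xi_1\xi_2\}\to0$. Assume $n\ge2k$.

Let $I:=\{2\le i\le n:|X_i-X_1|<r_1\}$, and let $\cG$ be the $\sigma$-field generated by $I$ and $(X_i)_{i\le n,\,i\notin I}$. Both $X_1$ and $r_1$ are $\cG$-measurable. On $\{r_1\le\delta\}$ the set $I$ almost surely has $k-1$ elements. For a fixed set $J\subset\{2,\ldots,n\}$ of that size, the event $I=J$ says exactly that every $X_i$, $i\in J$, lies in the open ball about $X_1$ of radius $\min_{l\notin J\cup\{1\}}|X_l-X_1|$. This ball depends only on the points with indices outside $J$. Hence on $\{r_1\le\delta\}$, conditionally on $\cG$, the points indexed by $I$ are independent, each with law $\mu(\,\cdot\mid B_{r_1}(X_1))$.

Now $T_1\le t$ means that at least $j$ of these points lie in $B_{tr_1}(X_1)$. Thus, on $\{r_1\le\delta\}$,
\[
\E\{\xi_1\mid\cG\}=H\Big(\frac{\mu(B_{tr_1}(X_1))}{\mu(B_{r_1}(X_1))}\Big)-H(t^d).
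\]
By Lemma \ref{lem:balls}(c) and (d), it follows that $\E\{\xi_1\mid\cG\}\to0$ almost surely.

Let $\xi_2'$ be the value of $\xi_2$ recomputed after deleting the points indexed by $I$, with $\xi_2'=0$ if $2\in I$. It is $\cG$-measurable and $|\xi_2'|\le1$. It equals $\xi_2$ when $r_1+r_2<|X_1-X_2|$, since then no deleted point lies in $B_{r_2}(X_2)$. Therefore
\[
|\E\{\xi_1\xi_2\}|\le\E\big|\E\{\xi_1\mid\cG\}\big|+2\,\PP\big(r_1+r_2\ge|X_1-X_2|\big).
\]
The first term tends to zero by bounded convergence, and the second by Lemma \ref{lem:balls}(d).
\end{proof}

\section{Discussion}\label{sec:disc}

We close with three consequences of the form of the argument.

\vspace{5pt}
\noindent{\bf Other Statistics:} The proof uses nothing about $g$ except integrability. Hence $\frac1n\sum_i g(T_i)\xrightarrow{P}\E\{g(T)\}$ for every Borel function $g$ that is integrable on $[0,1]$. For $(k,j)=(2,1)$ and $g(t)=-\log t$ the limit is $1/d$, which gives the consistency of the maximum likelihood form of TwoNN.

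\vspace{5pt}
\noindent{\bf The Empirical Distribution:} Since $-\log\log(1/t)$ is strictly increasing, Lemma \ref{lem:cdf} shows that the empirical distribution function of the values $L_{k,j}(X_i,\cX_n)$ converges in probability to that of $\log d-\log\log(1/U)$. The authors of \cite{OBRS} anticipated a universal limit of this kind and deferred its proof.

\vspace{5pt}
\noindent{\bf Non-Compact Manifolds:} Compactness enters only through Lemma \ref{lem:balls}. Part (c) is local. Part (d) needs only finite covers of $S$ by small balls, and (b) supplies these by limiting the number of disjoint balls of a given radius. The theorem therefore holds whenever (a) and (b) do. When $f$ is bounded above and below, $\cM$ has finite volume, and (a) and (b) with $\cM_0=\cM$ follow from the uniform annulus and ball estimates on which the proof in \cite{OBRS} relies.

\appendices

\section{The Closed Form of $C_{k,j}$}\label{app:const}

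The density of $U$ is $(k-j)\binom{k-1}{j-1}u^{j-1}(1-u)^{k-j-1}$. Substitute $u=e^{-s}$ in \eqref{eqn:C} and expand the last factor. Since $\Gamma'(1)=-\gamma$, we have $\int_0^\infty e^{-ms}\log s\,ds=-(\gamma+\log m)/m$, and so
\[
C_{k,j}=(k-j)\binom{k-1}{j-1}\sum_{i=0}^{k-j-1}(-1)^i\binom{k-j-1}{i}\frac{\gamma+\log(i+j)}{i+j}.
\]
This is the calculation of \cite{OBRS} with the factor $k-j$ restored. For example, $C_{2,1}=\gamma$ and $C_{3,1}=\gamma-\log2$.

\section{A Non-Compact Counterexample}\label{app:horn}

Let $w:\R\to(0,\infty)$ be smooth and even, with $w(s)=s^{-1}(\log s)^{-3/2}$ for $s\ge e$. The surface of revolution
\[
\cM=\{(s,y)\in\R\times\R^2:|y|=w(s)\}
\]
is smooth, connected, without boundary and closed in $\R^3$. It has finite area, since $w$ is integrable and $w'$ is bounded. Let $f$ be the constant density, which is bounded above and below. We show that $\bar L_{k,j}(\cX_n)\to+\infty$ in probability for all $k>j\ge1$.

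The first coordinate $s_i$ of $X_i$ has a density comparable to $w$, and in particular bounded. So $Z_i=\log|s_i|$ has density of order $z^{-3/2}$, and tail of order $z^{-1/2}$, for $z\ge1$. Each of the following events has probability tending to one.
\begin{itemize}
\item[(i)] $n^{1.9}\le\max_iZ_i\le n^3$. This fails with probability at most $\exp(-c'n^{0.05})+O(n^{-1/2})$ for some $c'>0$.
\item[(ii)] No pair $i\ne l$ has $Z_i\ge n^{1.9}$ and $|Z_l-Z_i|\le n^{1.5}$. The expected number of such pairs is $O(n^2\cdot n^{-0.95}\cdot n^{1.5}\cdot n^{-2.85})=O(n^{-0.3})$.
\item[(iii)] No pair $i\ne l$ has $|s_i-s_l|<n^{-3}$. The expected number of such pairs is $O(1/n)$.
\end{itemize}
Suppose that all three hold and $n$ is large, and let $X_*$ be the point with the largest $Z_i$. By (i), (ii) and the boundedness of $w$, every other sample point has norm at most $2e^{-n^{1.5}}|X_*|$. Hence $\log(R_k/R_j)\le5e^{-n^{1.5}}$ at $X_*$, that is,
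\[
L_{k,j}(X_*,\cX_n)\ge n^{1.5}-\log5 .
\]
By (i) and (iii), all distances between sample points lie in $[n^{-3},3e^{n^3}]$, so every other summand is at least $-4\log n$. Thus $\bar L_{k,j}(\cX_n)\ge\sqrt n-5\log n$ with probability tending to one.

\end{document}
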